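# BEYOND THE SPECTRAL RADIUS: NOISE COVARIANCE DESIGN CONVERTS WIDTH INTO DEPTH IN LOOPED MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a looped model under injected noise changes how many iterations it needs at test time, but the size of the possible saving has been unknown. Existing design theory replaces the trained head by a fixed-volume surrogate and derives the covariance from the residual Jacobian $J$ alone. We remove the surrogate and solve the local design problem for squared loss and weak noise. When an $m$-dimensional input is injected through a Gaussian matrix, the optimal effective depth is $m/(2\operatorname{Tr}(-J))$, up to an explicit factor that tends to one with width. For well-conditioned models of width $d$, this beats every covariance chosen from $J$ alone by a factor of order $d/m$. In wide models, the optimal loss curve converges to a Bessel profile that is the same for all Jacobians. The fastest design overthinks by $1.75\%$ of the initial loss. Removing overthinking multiplies the depth by at least $j_{0,1}^2/4\approx1.446$, and noise design attains this constant for tasks of rank at most $m/3$. These results rest on an exact identity that expresses a random controllability quantity as a conditional expectation of a weighted Wishart matrix.

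## 1 INTRODUCTION

Looped models spend test-time computation by applying one block many times (Dehghani et al., 2019; Jolicoeur-Martineau, 2025). Their depth requirements are usually discussed through the convergence of the latent state, and hence through the spectral radius of the recurrence (Prairie et al., 2026; Yang et al., 2026). A prediction, however, sees the state only through a head, and that head depends on the noise used in training.

Anonymous (2026) turned this dependence into a bi-level design problem: choose the noise covariance so that the adapted head gains the most from further iterations. Their method, Noise Designed Looped Models (NDLM), substantially reduces depth in experiments. Its analysis models the head by a positive-definite loss Hessian of fixed determinant. This leaves two questions open for heads that actually minimize a training loss:

- *How much depth can noise design save, and which covariance saves it?*
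- *Can the fastest design avoid overthinking, and if not, what does avoiding it cost?*

We answer both near an attractor, with the recurrence held fixed as in that analysis. Identifying the optimal covariance turns out to be easy. The difficulty is to determine its performance, which involves the inverse of a random controllability Gramian that can be exponentially ill conditioned. We find an exact integration-by-parts identity that avoids any estimate of this inverse and requires no normality or spectral separation of the Jacobian.

We make three contributions.

- We prove a non-asymptotic width–depth law. The optimal depth is governed by the trace of the Jacobian per input dimension. No covariance chosen from the Jacobian alone, including isotropic noise and the NDLM optimum, obtains this gain from width.
- We derive the optimal test-time scaling law of wide models in closed form, together with a covariance that attains it at each target depth.
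- We determine the sharp depth cost of eliminating overthinking, and construct a covariance that attains it for tasks of rank at most one third of the input dimension.

### 1.1 Related Work

**Noise and depth in recurrent models.** EqR (Huang et al., 2026) injects isotropic noise, while the covariance derived for NDLM is a function of the Jacobian. Prairie et al. (2026) fit a saturating exponential to test-time loss. Lim et al. (2021) study recurrent noise as a regularizer. Vastola & Rajan (2026) show that anisotropic noise steers linear recurrent networks toward noise-weighted readouts, the same mechanism that underlies our Proposition 1. None of these works determines the smallest achievable depth.

**Gramians and extremal functions.** For one input, our depth formula reduces to a classical identity for Müntz systems (Borwein et al., 1994). For several inputs, that identity fixes only the trace of a matrix whose inverse we need. Preciado & Rahimian (2016) study Gramian spectra for random state matrices, whereas our state matrix is arbitrary. Exponential ill-conditioning is studied by Mullhaupt & Riedel (2004) and, for Gaussian block Krylov matrices, by Chen et al. (2025).

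Our proofs borrow triangular models of dissipative operators (Gohberg & Krein, 1970) and column-wise flows familiar from the $N$-wave equations (Zakharov & Shabat, 1974). The limiting kernel is the hard-edge Bessel kernel (Tracy & Widom, 1994), whose scalar universality is treated by Eichinger et al. (2024). The extremal inequality behind the constant $j_{0,1}^2/4$ is due to Carneiro et al. (2023).

## 2 PRELIMINARIES

**Local model.** Let the input $x\in\mathbb R^m$ be centered with identity covariance, and let the target be $y=Yx$ with $\|Y\|_{\rm F}=1$. During training, the state $z\in\mathbb R^d$ follows

$$
\mathrm dz_t=(Jz_t+Ux)\,\mathrm dt+(\tau\Sigma)^{1/2}\mathrm d\omega_t, \tag{1}
$$

where $J$ is Hurwitz and $\omega$ is a Wiener process. The attractor is $Gx$, with $G=-J^{-1}U$. The stationary covariance around it is $\tau P(\Sigma)$, where

$$
P(\Sigma)=\int_0^\infty e^{Jt}\Sigma e^{J^\top t}\,\mathrm dt,\qquad JP(\Sigma)+P(\Sigma)J^\top=-\Sigma .
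$$

We call $\Sigma\succeq0$ *admissible* if $P(\Sigma)\succ0$. Inference runs without noise from $z_0=0$.

**Depth and overthinking.** A linear head $W$ is *exact* if $WG=Y$, so that it predicts correctly at the attractor. Its loss at depth $t$, remaining loss after depth $T$, and overthinking are

$$
\ell_W(t)=\|We^{Jt}G\|_{\rm F}^2,\qquad \mathcal L_T(W)=\int_T^\infty\ell_W(t)\,\mathrm dt,\qquad \operatorname{Over}(W)=\sup_{0\le s\le t}\big(\ell_W(t)-\ell_W(s)\big).
$$

We call $\mathcal L_0(W)$ the *effective depth*. For a decreasing loss curve, it equals the depth needed to reach loss $\varepsilon$, averaged over $\varepsilon\in(0,1)$.

**Assumption 1 (Contraction and generic injection).** *We have $m\le d$ and $D:=-(J+J^\top)\succ0$. No eigenvalue of the deterministic matrix $J$ has geometric multiplicity above $m$. The entries of $U$ are independent standard Gaussians.*

Almost surely $G$ then has rank $m$, and $GG^\top$ is admissible by the Hautus test. Writing $\|\cdot\|$ for the operator norm, define the contraction per input dimension and the effective width by

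$$
\kappa=\frac{\operatorname{Tr}D}{m},\qquad n=\left\lfloor\frac{\operatorname{Tr}D}{\|D\|}\right\rfloor .
$$

A sequence of models is *wide* if $\kappa^{-1}\|J\|\log^3(2m)\to0$. We call $J$ *well conditioned* if $D\succeq c\|J\|I$ for a fixed $c>0$. In that case $n\asymp d$ and $\kappa\asymp\|J\|d/m$, and wideness means $d\gg m\log^3(2m)$.

**Bessel kernel.** Let $\mathcal J_\nu$ and $\mathcal I_\nu$ be the Bessel and modified Bessel functions, and let $j_{0,1}$ be the first positive zero of $\mathcal J_0$. For $s,t\in\mathbb C$, set

$$
\varphi_t(u)=\mathcal J_0(2\sqrt{tu}),\qquad k(s,t)=\int_0^1\varphi_s(u)\varphi_t(u)\,\mathrm du .
$$

## 3 MAIN RESULTS

Section 3.1 identifies the trained head and the optimal covariance. Section 3.2 computes the resulting depth. Section 3.3 derives the full loss curve and the cost of making it monotone.

### 3.1 Covariance design without a surrogate

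Write $P=P(\Sigma)$. The linear head minimizing the stationary loss of Eq. (1) is $Y(G^\top P^{-1}G+\tau I)^{-1}G^\top P^{-1}$. As $\tau\to0$, it tends to

$$
W_\Sigma=Y(G^\top P^{-1}G)^{-1}G^\top P^{-1}. \tag{2}
$$

By the Gauss–Markov theorem, this is the unique exact head minimizing $\operatorname{Tr}(WPW^\top)$. It is unchanged by rescaling $\Sigma$, so a trace budget can always be met. The same formula governs nonlinear recurrences with nonlinear heads.

**Proposition 1 (The trained head).** *Let the residual field $R(z;x)$ be smooth, with bounded first and second derivatives and $\partial_zR+\partial_zR^\top\preceq-2\mu I$ for some $\mu>0$. Let $x$ be uniform on a closed ball on which the attractor map $z^\star$ is an injective immersion. Given a smooth target $y(x)$ and a smooth admissible $\Sigma(x)$, define $W_\Sigma(x)$ by Eq. (2) with $J=\partial_zR(z^\star(x);x)$, $G=\nabla z^\star(x)$ and $Y=\nabla y(x)$.*

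*Fix a sufficiently large $M$. Among heads whose derivative is bounded by $M$ and $M$-Lipschitz, let $h_\tau$ minimize the stationary squared loss under noise $\tau\Sigma(x)$. Then $\nabla h_\tau(z^\star(x))\to W_\Sigma(x)$ uniformly as $\tau\to0$. Moreover, noiseless inference on $x$ started from $z^\star(x+\sqrt\tau v)$, with $v\sim\mathcal N(0,I)$, satisfies*

$$
\tau^{-1}\,\mathbb E|h_\tau(z_t)-y(x)|^2\longrightarrow\mathbb E_x\,\ell_{W_\Sigma(x)}(t).
$$

The proof is in Appendix A. For the outer problem, take

$$
\Sigma_T=e^{JT}GG^\top e^{J^\top T},\qquad W_T:=W_{\Sigma_T}. \tag{3}
$$

Then $\operatorname{Tr}(WP(\Sigma_T)W^\top)=\mathcal L_T(W)$ for every $W$. Hence **$W_T$ minimizes $\mathcal L_T$ among all exact heads**, however they are obtained. To sample this noise, one perturbs the input, records the displacement of the attractor, and propagates it to depth $T$. No labels are needed.

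### 3.2 Noise design converts width into depth

Since $J^{-1}$ commutes with $e^{Jt}$, the optimal effective depth is

$$
\mathcal L_0(W_0)=\operatorname{Tr}(Y\Gamma^{-1}Y^\top),\qquad \Gamma:=U^\top P(UU^\top)^{-1}U. \tag{4}
$$

The Lyapunov equation gives $\operatorname{Tr}\Gamma=\operatorname{Tr}D$. The total contraction is therefore a budget shared among the $m$ input directions, and the depth depends on how evenly it is shared.

**Theorem 1 (Gramian–Wishart identity).** *Let $J$ be Hurwitz, let $D=-(J+J^\top)$, and let $U$ be standard Gaussian with $P(UU^\top)\succ0$ almost surely. Then*

$$
\mathbb E\left[\tfrac1m\,U^\top DU\;\middle|\;\Gamma\right]=\Gamma . \tag{5}
$$

*Consequently, $\mathbb E\,\Psi(\Gamma)\le\mathbb E\,\Psi(U^\top DU/m)$ for every convex function $\Psi$.*

Theorem 1 says that the budget is shared at least as evenly as in a weighted sample covariance matrix. The comparison does not involve the skew part of $J$, its eigenvectors, or its spectral gaps.

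**Theorem 2 (Width–depth law).** *Under Assumption 1, the following hold.*

*(i) If $n\ge m+2$, the covariance $\Sigma_0=GG^\top$ achieves*

$$
\frac1\kappa\;\le\;\mathbb E\min_{WG=Y}\mathcal L_0(W)=\mathbb E\,\mathcal L_0(W_0)\;\le\;\frac1\kappa\cdot\frac{n}{n-m-1}.
$$

*(ii) Every admissible $\Sigma$ chosen independently of $U$ satisfies*

$$
\mathbb E\,\ell_{W_\Sigma}(t)\ge(1-\|J\|t)_+^2,\qquad \mathbb E\,\mathcal L_0(W_\Sigma)\ge\frac1{3\|J\|}.
$$

For well-conditioned Jacobians, the two parts are separated by a factor of order $d/m$. With designed noise, the prediction settles on a shorter time scale than every individual mode of the recurrence. Part (ii) shows that the noise must use the input injection to achieve this. The proofs are in Appendices B and C.

### 3.3 A universal scaling law and the cost of avoiding overthinking

In wide models, $\kappa$ determines the whole loss curve.

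**Theorem 3 (Universal test-time scaling law).** *Consider a wide sequence satisfying Assumption 1, with arbitrary tasks $Y$. Fix $s\ge0$ and let $T=s/\kappa$. Then, in probability,*

$$
\kappa\min_{WG=Y}\mathcal L_T(W)\longrightarrow\Phi(s):=\frac1{\mathcal I_0(2\sqrt s)^2-\mathcal I_1(2\sqrt s)^2},
$$

$$
\sup_{t\ge0}\left|\ell_{W_T}(t/\kappa)-\frac{k(-s,t-s)^2}{k(-s,-s)^2}\right|\longrightarrow0 .
$$

For well-conditioned Jacobians of a fixed scale, depth and width thus enter through their product. The law is a stretched exponential, since $\Phi(s)\sim8\pi s\,e^{-4\sqrt s}$ as $s\to\infty$.

At $s=0$, the limiting curve is $\mathcal J_1(2\sqrt{\kappa t})^2/(\kappa t)$, the Airy diffraction pattern. It vanishes at $\kappa t\approx3.67$ and climbs back to $0.0175$ at $\kappa t\approx6.59$. By continuity, this rebound persists when a sufficiently small multiple of $I$ is added to $\Sigma_0$. Positive-definite noise therefore does not give trained heads the monotone descent that it gives the fixed-volume surrogate.

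**Theorem 4 (Sharp cost of avoiding overthinking).** *Consider a wide sequence satisfying Assumption 1, and let $t_\star=j_{0,1}^2/4\approx1.4458$.*

*(i) Any exact heads with $\operatorname{Over}(W)\to0$ in probability satisfy $\kappa\mathcal L_0(W)\ge t_\star-o_{\mathbb P}(1)$.*

*(ii) If $\operatorname{rank}Y\le m/3$, there are admissible covariances such that $\operatorname{Over}(W_\Sigma)\to0$ and $\kappa\mathcal L_0(W_\Sigma)\to t_\star$ in probability.*

Eliminating overthinking thus costs $44.6\%$ more effective depth and preserves the order-$d/m$ gain. Appendix D shows that every wide model behaves like $m$ copies of the Volterra integration operator. Appendices E and F deduce the two theorems.

## 4 DISCRETE LOOPS AND NUMERICAL PRECISION

**Discrete recurrence.** For $z_{i+1}=Fz_i+Ux$ with $F=I+J$, the stationary covariance in Eq. (2) becomes $\sum_{i\ge0}F^i\Sigma F^{i\top}$. The choice $\Sigma=GG^\top$ again minimizes the total loss over all depths.

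**Corollary 1 (Determinant law).** *Suppose $\|F\|<1$, and suppose that $\bar J=J(I+J/2)^{-1}$ forms a wide sequence satisfying Assumption 1 with bounded $\kappa$. Then*

$$
\min_{WG=Y}\sum_{i\ge0}\|WF^iG\|_{\rm F}^2=\frac{1+o_{\mathbb P}(1)}{1-|\det F|^{2/m}} .
$$

The effective contraction factor per loop is therefore $|\det F|^{1/m}$.

**Precision.** Fast heads rely on cancellation between modes, which requires large weights.

**Proposition 2 (Precision cost).** *Let Assumption 1 hold with $J$ symmetric. Every exact head satisfies*

$$
\|W\|_{\rm F}\|G\|\ge\tfrac12\exp\Big(\frac1{4\|J\|\mathcal L_0(W)}\Big).
$$

*If the eigenvalues of $J$ are equally spaced from $-2$ to $-1$, then with probability at least $1-1/d$, every head satisfies $\|W\|_{\rm F}^2\le16d^5(8e)^{2d/m}\mathcal L_0(W)$.*

In this example, the full gain requires a dynamic range of $\Omega(d/m)$ bits, and $O(d/m+\log d)$ bits suffice. Both results are proved in Appendix G.

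## 5 CONCLUSION

We determined how much depth noise design can save near an attractor. The answer is set by the volume contraction per input dimension, follows a universal Bessel law, and grows by a sharp constant when overthinking is excluded.

The results assume squared loss, weak noise, a fixed recurrence, and Gaussian injection independent of the Jacobian. For nonlinear models, they describe inference started from the attractor of a nearby input. They do not cover joint training of the recurrence, as used in the NDLM experiments. We also leave open whether Theorem 4(ii) extends to tasks of rank above $m/3$.

## A PROOF OF PROPOSITION 1

*Proof.* Fix $x$ and let $\xi=z-z^\star(x)$ under the stationary law. Contraction and Itô's formula give $\mathbb E|\xi|^4=O(\tau^2)$. Stationarity gives $\mathbb ER=0$ and $\mathbb E[R\xi^\top+\xi R^\top]=-\tau\Sigma$. Since $R=J\xi+O(|\xi|^2)$, uniformly in $x$,

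$$
\mathbb E\xi=O(\tau),\qquad \mathbb E\xi\xi^\top=\tau P+O(\tau^{3/2}).
$$

For a head $h$ in the class, put $b=h\circ z^\star-y$ and $W=\nabla h\circ z^\star$. Taylor expansion shows that its training loss is

$$
\|b\|_{L^2}^2+\tau\,\mathbb E_x\operatorname{Tr}(WPW^\top)+O\big(\tau\|b\|_{L^2}+\tau^{3/2}\big). \tag{6}
$$

By the tubular neighborhood theorem, there is a smooth map $\pi$ near the attractor set with $\pi\circ z^\star=\mathrm{id}$. After multiplication by a cutoff, the head $y(\pi(z))+W_\Sigma(\pi(z))(z-z^\star(\pi(z)))$ belongs to the class for large $M$. It has $b=0$ and, because $W_\Sigma G=\nabla y$, it has $W=W_\Sigma$.

Comparing $h_\tau$ with this head in Eq. (6) gives first $\|b_\tau\|_{L^2}=O(\sqrt\tau)$, and then

$$
\tau^{-1}\|b_\tau\|_{L^2}^2+\mathbb E_x\operatorname{Tr}(W_\tau PW_\tau^\top)\le\mathbb E_x\operatorname{Tr}(W_\Sigma PW_\Sigma^\top)+o(1). \tag{7}
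$$

The maps $W_\tau=\nabla h_\tau\circ z^\star$ are bounded and equicontinuous. Every uniform subsequential limit $W$ satisfies $WG=\nabla y$, since $\nabla b_\tau=W_\tau G-\nabla y$ and $b_\tau\to0$. Eq. (7) and uniqueness in the Gauss–Markov theorem force $W=W_\Sigma$. Eq. (7) then also gives $\|b_\tau\|_{L^2}^2=o(\tau)$.

At inference, $z_t-z^\star(x)=\sqrt\tau e^{Jt}Gv+O(\tau|v|^2)$. Expanding $h_\tau$ around $z^\star(x)$ proves the last claim. □

## B PROOF OF THEOREM 1

*Proof.* Write $P=P(UU^\top)$ and $N=U^\top P^{-1}JU$. The equation $JP+PJ^\top=-UU^\top$ implies

$$
\operatorname{Tr}\Gamma=-2\operatorname{Tr}J,\qquad N+N^\top=-\Gamma^2. \tag{8}
$$

In particular, $\Gamma\succeq0$ is bounded.

**Differentiating along the recurrence.** For a symmetric $m\times m$ matrix $X$, let $\partial_X$ be the derivative along the vector field $U\mapsto JUX$. This field has divergence $\operatorname{Tr}J\operatorname{Tr}X$. With $S=UXU^\top$, we have $\partial_X(UU^\top)=JS+SJ^\top$, and hence $\partial_XP=-S$. Therefore

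$$
\partial_X\Gamma=XN^\top+NX+\Gamma X\Gamma .
$$

At a given $U$, use an orthonormal eigenbasis $e_i$ of $\Gamma$, with eigenvalues $\gamma_i$. Eq. (8) gives $N_{ii}=-\gamma_i^2/2$. It follows that

$$
\begin{aligned}
(\partial_X\Gamma)_{ii}&=0&&\text{if $X$ is diagonal},\\
(\partial_X\Gamma)_{ij}&=-\tfrac12(\gamma_i-\gamma_j)^2&&\text{if }X=e_ie_j^\top+e_je_i^\top,\ i\ne j .
\end{aligned} \tag{9}
$$

**A closed-form divergence.** Fix an integer $p\ge0$. Expanding $\Gamma^p$ in a fixed orthonormal basis of symmetric matrices gives

$$
\operatorname{div}(JU\Gamma^p)=\operatorname{Tr}J\operatorname{Tr}\Gamma^p+\operatorname{Tr}\big(X\mapsto\partial_X\Gamma^p\big).
$$

The last trace is taken on the space of symmetric matrices and can be computed in the eigenbasis. There $(\partial_X\Gamma^p)_{ij}=(\partial_X\Gamma)_{ij}\sum_{a+b=p-1}\gamma_i^a\gamma_j^b$. By Eq. (9), the trace equals

$$
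-\frac12\sum_{i<j}(\gamma_i^p-\gamma_j^p)(\gamma_i-\gamma_j)=-\frac m2\operatorname{Tr}\Gamma^{p+1}+\frac12\operatorname{Tr}\Gamma\operatorname{Tr}\Gamma^p .
$$

The final term cancels $\operatorname{Tr}J\operatorname{Tr}\Gamma^p$ by Eq. (8).

Let $\phi$ be any polynomial in the traces of powers of $\Gamma$. The first line of Eq. (9) shows that $\phi$ has zero derivative along $JU\Gamma^p$. Thus the field $v=\phi JU\Gamma^p$ satisfies

$$
\operatorname{div}v=-\tfrac m2\,\phi\operatorname{Tr}\Gamma^{p+1},\qquad\langle U,v\rangle=-\tfrac12\,\phi\operatorname{Tr}(\Gamma^pU^\top DU).
$$

**Integration by parts.** On almost every line parallel to a coordinate axis, the entries of $\phi\Gamma^p$ are rational functions with uniformly bounded size and degree. They therefore extend smoothly across the zeros of $\det P$ and have uniformly bounded total variation. The partial derivatives of $v$ are consequently Gaussian integrable, and integration by parts along lines gives $\mathbb E\operatorname{div}v=\mathbb E\langle U,v\rangle$. That is,

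$$
\mathbb E\big[\phi\operatorname{Tr}(\Gamma^pH(\Gamma))\big]=0,\qquad H(\Gamma):=\mathbb E[U^\top DU-m\Gamma\mid\Gamma]. \tag{10}
$$

**Using symmetry.** For orthogonal $O$, the map $U\mapsto UO$ preserves the law of $U$ and conjugates both $\Gamma$ and $U^\top DU$. By Haar averaging, we may choose a version of $H$ with $H(O^\top\Gamma O)=O^\top H(\Gamma)O$. Then $H(\Gamma)$ commutes with the stabilizer of $\Gamma$, so it acts as a scalar on each eigenspace and is a polynomial in $\Gamma$.

The quantity $\operatorname{Tr}(\Gamma^pH(\Gamma))$ is an integrable function of the spectrum. The functions $\phi$ are uniformly dense in the continuous functions on the compact set of possible spectra. Eq. (10) therefore gives $\operatorname{Tr}(\Gamma^pH(\Gamma))=0$ almost surely for all $p$. Hence $\operatorname{Tr}H(\Gamma)^2=0$, which is Eq. (5). Conditional Jensen gives the convex comparison. □

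## C PROOF OF THEOREM 2

*Proof.* (i) Eq. (4) and orthogonal invariance give $\mathbb E\mathcal L_0(W_0)=m^{-1}\mathbb E\operatorname{Tr}\Gamma^{-1}$. The lower bound follows from $\operatorname{Tr}\Gamma^{-1}\ge m^2/\operatorname{Tr}\Gamma$. By Theorem 1,

$$
m^{-1}\,\mathbb E\operatorname{Tr}\Gamma^{-1}\le\mathbb E\operatorname{Tr}(U^\top DU)^{-1}.
$$

The matrix $nD/\operatorname{Tr}D$ has eigenvalues in $[0,1]$ and trace $n$, so it is a convex combination of orthogonal projections $\Pi$ of rank $n$. For each of these, the inverse Wishart mean gives $\mathbb E\operatorname{Tr}(U^\top\Pi U)^{-1}=m/(n-m-1)$. Convexity yields the upper bound.

(ii) Condition on $\Sigma$ and put $Q=(JP(\Sigma)J^\top)^{-1}$. Then $W_\Sigma e^{Jt}G=YE_t$, where $E_t=(U^\top QU)^{-1}U^\top Qe^{Jt}U$. Orthogonal invariance and Cauchy–Schwarz give

$$
\mathbb E\,\ell_{W_\Sigma}(t)=m^{-1}\mathbb E\|E_t\|_{\rm F}^2\ge\big(m^{-1}\mathbb E\operatorname{Tr}E_t\big)^2 .
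$$

Now $\operatorname{Tr}E_t=\operatorname{Tr}(e^{Jt}\Pi)$ for the bounded oblique projection $\Pi=U(U^\top QU)^{-1}U^\top Q$. In an eigenbasis of $Q$, changing the signs of rows of $U$ shows that $\mathbb E\Pi$ is diagonal. Its entries are nonnegative and sum to $m$.

Because $e^{Jt}$ is a contraction, $\|e^{Jt}-I\|\le\|J\|t$. Hence $\mathbb E\operatorname{Tr}E_t\ge m(1-\|J\|t)$. This proves the first inequality, and integration proves the second. □

## D THE VOLTERRA LIMIT

**Normalization.** Replacing $J$ by $J/\kappa$ rescales depth, so assume $\kappa=1$. Then $\operatorname{Tr}D=m$, and $\eta:=\|J\|$ satisfies $\eta\log^3(2m)\to0$.

Choose an orthonormal basis in which $J$ is block lower triangular with diagonal blocks of size one or two. Let $P(UU^\top)=LL^\top$ be the Cholesky factorization, and set

$$
A=L^{-1}JL,\qquad B=L^{-1}U,\qquad\widetilde W=-WJ^{-1}L .
$$

Then

$$
A+A^\top=-BB^\top,\qquad\int_0^\infty e^{At}BB^\top e^{A^\top t}\,\mathrm dt=I,\qquad We^{Jt}G=\widetilde We^{At}B. \tag{11}
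$$

In particular, $e^{At}$ is a contraction for $t\ge0$, and $\mathcal L_0(W)=\|\widetilde W\|_{\rm F}^2$. Define $K(s,t)=(e^{As}B)^\top e^{At}B$.

Let $(Vc)(u)=\int_0^uc$ be the Volterra operator on $L^2[0,1]$. Comparing power series gives $e^{-tV}1=\varphi_t$.

**Lemma 1 (Kernel universality).** *There are events of probability tending to one such that, along every sequence of realizations in these events, $\|A\|=O(1)$ and $\|K(s,t)-k(s,t)I\|\to0$ locally uniformly on $\mathbb C^2$.*

*Proof.* Let $B_i$ be the block rows of $B$. The matrix $A$ is block lower triangular, so Eq. (11) gives $A_{ij}=-B_iB_j^\top$ for $i>j$.

Each $A_{ii}$ is similar to $J_{ii}$. Its symmetric part is negative semidefinite with trace $\operatorname{Tr}J_{ii}$, and so has norm at most $2\eta$. For a block of size two, $\det A_{ii}\le\eta^2$ is the determinant of the symmetric part plus the squared norm of the skew part. Hence $\|A_{ii}\|\le3\eta$.

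Give block $i$ the deterministic weight $a_i=-2\operatorname{Tr}J_{ii}/m\le4\eta$. These weights are positive and sum to one. Choose $h$ with $\eta/h^3\to0$ and $h\log(2m)\to0$. Partition the blocks into consecutive groups $\alpha$ of total weights $h_\alpha\in[h,3h]$.

By triangularity, $\Gamma^{(i)}:=\sum_{j\le i}B_j^\top B_j$ is exactly the matrix $\Gamma$ of the subsystem formed by the first $i$ blocks. That subsystem has Gaussian injection, and its Gramian and its matrix $D$ are principal submatrices of the original ones. Theorem 1 therefore applies to it.

For any symmetric $D'$ and standard Gaussian $U'$ with $m$ columns, Bernstein's inequality and a $1/4$-net of size $9^m$ give

$$
\mathbb E\|U'^\top D'U'-(\operatorname{Tr}D')I\|^2\le C\big(m\|D'\|_{\rm F}^2+m^2\|D'\|^2\big).
$$

Our submatrices satisfy $\|D'\|\le2\eta$ and $\|D'\|_{\rm F}^2\le2\eta m$. Thus

$$
\mathbb E\Big\|\Gamma^{(i)}-\sum_{j\le i}a_jI\Big\|^2\le C\eta .
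$$

Let $\delta$ be the largest of these deviations over the at most $1/h$ group endpoints. Then $\mathbb E\delta^2\le C\eta/h=o(h^2)$, so $\delta=o(h)$ on events of probability tending to one. On these events, $\|B_\alpha^\top B_\alpha-h_\alpha I\|\le2\delta$. Polar decomposition gives

$$
B_\alpha=\sqrt{h_\alpha}\,O_\alpha(I+E_\alpha),\qquad O_\alpha^\top O_\alpha=I_m,\qquad\max_\alpha\|E_\alpha\|\to0 .
$$

We next bound $A$ within a group. For $p\ge2$, strict block-triangular truncation has norm at most $Cp$ on the Schatten class $S_p$ (Gohberg & Krein, 1970, Chapter III). Apply this with $p=2+\log m$ to $B_\alpha B_\alpha^\top$, which has rank at most $m$ and norm $O(h)$. Uniformly in $\alpha$,

$$
\|A_{\alpha\alpha}\|\le3\eta+Ch\log(2m)\to0 .
$$

Define the isometry $\iota=\operatorname{diag}(O_\alpha)$, the vector $b=(\sqrt{h_\alpha})_\alpha$, and the matrix $(V_h)_{\alpha\beta}=\sqrt{h_\alpha h_\beta}\,\mathbf 1_{\alpha>\beta}$, which has norm at most one. With $E=\operatorname{diag}(E_\alpha)$, the part of $A$ between different groups is $-\iota(I+E)(V_h\otimes I_m)(I+E)\iota^\top$. Therefore, in operator norm,

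$$
A=-\iota(V_h\otimes I_m)\iota^\top+o(1),\qquad B=\iota(b\otimes I_m)+o(1).
$$

This gives $\|A\|=O(1)$ and $K(s,t)=(e^{-sV_h}b)^\top(e^{-tV_h}b)\,I+o(1)$ locally uniformly.

Finally, identify vectors indexed by $\alpha$ isometrically with step functions on consecutive intervals of lengths $h_\alpha$. Then $b$ is the constant function $1$. The integral kernels of $V_h$ and $V$ differ only on the diagonal squares, so $\|V_h-V\|\le\sqrt{3h}$. The lemma follows. □

From now on we work along an arbitrary sequence of realizations in these events. A limit valid for every such sequence holds in probability.

For real $c\in L^2[0,1]$, put $\hat c(t)=\int_0^1c\,\varphi_t$. The radial function $c(|v|^2)\mathbf 1_{|v|\le1}$ on $\mathbb R^2$ has Fourier transform $\pi\hat c(|\xi|^2/4)$. By Plancherel's theorem, $c\mapsto\hat c$ is an isometry into $L^2(0,\infty)$. Also $|\hat c(t)|\le\|c\|_2$ for $t\ge0$, and $\frac{\mathrm d}{\mathrm dt}\hat c=\widehat{-V^*c}$. Define

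$$
B[c]=\int_0^\infty\hat c(t)e^{At}B\,\mathrm dt,\qquad g_p(u)=\frac{(-u)^p}{p!}=\partial_t^p\varphi_t(u)\big|_{t=0}.
$$

Norms of matrix-valued functions are taken with respect to the Frobenius norm.

**Lemma 2 (Realizing limiting curves).** *Fix $c$, $s\in\mathbb R$ and an integer $p\ge0$.*

*(a) $\|B[\varphi_s]-e^{As}B\|\to0$ and $\|B[g_p]-A^pB\|\to0$.*

*(b) If $\|Z\|_{\rm F}=O(1)$, then $Z(B[c]^\top e^{At}B-\hat c(t)I)$ and each of its derivatives tend to zero, both in $L^2(0,\infty)$ and uniformly on $[0,\infty)$.*

*Proof.* Eq. (11) and Cauchy–Schwarz give $\|\int_0^\infty f(t)e^{At}B\,\mathrm dt\|\le\|f\|_2$. The tails of the integral defining $B[c]$ are thus uniformly small. Lemma 1 and the isometry yield

$$
B[c]^\top e^{At}B=\Big(\int_0^\infty\hat c(s)k(s,t)\,\mathrm ds\Big)I+o(1)=\hat c(t)I+o(1),
$$

locally uniformly in complex $t$. Integrating against $\hat c$ in the same way gives $B[c]^\top B[c]=\|c\|_2^2I+o(1)$.

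For (a), expand the Gram matrix of each difference. Its four terms have the same limit and cancel. For $A^pB$, this uses the convergence of derivatives of locally uniformly convergent analytic functions.

For (b), Eq. (11) shows that the squared $L^2$ norm equals $\operatorname{Tr}\big(Z(\|c\|_2^2I-B[c]^\top B[c])Z^\top\big)$, which tends to zero. Each derivative is bounded in $L^2$, because $A$ and $V$ are bounded. The Landau–Kolmogorov interpolation inequalities on the half-line give the remaining claims. □

## E PROOF OF THEOREM 3

*Proof.* Normalize $\kappa=1$. Since $P(\Sigma_s)=e^{Js}P(\Sigma_0)e^{J^\top s}$, Eq. (2) gives

$$
\mathcal L_s(W_s)=\operatorname{Tr}\big(YK(-s,-s)^{-1}Y^\top\big),\qquad W_se^{Jt}G=YK(-s,-s)^{-1}K(-s,t-s).
$$

The first claim follows from Lemma 1 and

$$
k(-s,-s)=\int_0^1\mathcal I_0(2\sqrt{su})^2\,\mathrm du=\mathcal I_0(2\sqrt s)^2-\mathcal I_1(2\sqrt s)^2 .
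$$

Lemma 1 also gives the second claim on $[0,s]$. For $t\ge s$, Lemma 2(a) and contractivity give $K(-s,t-s)=B[\varphi_{-s}]^\top e^{A(t-s)}B+o(1)$ uniformly. Lemma 2(b) completes the proof. □

## F PROOF OF THEOREM 4

We use the following case of Carneiro et al. (2023, Theorems 6(i) and 9). *If $M$ is real entire on $\mathbb C^2$ of exponential type at most $2$, is nonnegative and radially non-increasing on $\mathbb R^2$, and has $M(0)\ge1$, then $\int_{\mathbb R^2}M\ge\pi j_{0,1}^2$.*

We also use the elementary inequality $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$, where $\xi\cdot\xi=\xi_1^2+\xi_2^2$. Throughout, $\kappa=1$.

*Proof of (i).* Suppose that $\operatorname{Over}(W)\to0$ and $\mathcal L_0(W)\le t_\star-\varepsilon$ along a subsequence. As a sum of squares of entire functions, $\ell_W$ extends to $\mathbb C$, with

$$
|\ell_W(t)|\le\|\widetilde W\|_{\rm F}^2\,\|K(\bar t,t)\| .
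$$

We have $k(\bar t,t)\le e^{4|\operatorname{Im}\sqrt t|}$. By Lemma 1 and Montel's theorem, a further subsequence converges locally uniformly to an entire function $\ell$ with $|\ell(t)|\le t_\star e^{4|\operatorname{Im}\sqrt t|}$.

On $[0,\infty)$, this limit is nonnegative and non-increasing, and $\ell(0)=1$. Fatou's lemma gives $\int_0^\infty\ell\le t_\star-\varepsilon$. But $M(\xi)=\ell(\xi\cdot\xi/4)$ satisfies the hypotheses above, so $4\pi\int_0^\infty\ell=\int_{\mathbb R^2}M\ge4\pi t_\star$. This is a contradiction. □

*Proof of (ii).* We construct an optimal monotone curve, a head that follows it, and a covariance that trains this head.

**The curve.** Define

$$
\ell_\star(t)=\frac1{k(t_\star,t_\star)}\int_t^\infty k(s,t_\star)^2\,\mathrm ds .
$$

It is positive and decreasing on $\mathbb R$, and the isometry gives $\ell_\star(0)=1$. The radial function associated with $\varphi_{t_\star}$ is the first Dirichlet eigenfunction of the unit disk, with eigenvalue $4t_\star$. Plancherel's theorem applied to its gradient gives

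$$
\int_0^\infty\ell_\star=\frac1{k(t_\star,t_\star)}\int_0^\infty s\,k(s,t_\star)^2\,\mathrm ds=t_\star .
$$

The function $\ell_\star$ extends to an entire function with $|\ell_\star(t)|\le C(1+|t|)e^{4|\operatorname{Im}\sqrt t|}$, so its order is at most $1/2$. Let $f(t)=\prod_\zeta(1-t/\zeta)$, where $\zeta$ runs over its zeros in the upper half-plane. By Hadamard's theorem, $f$ has order at most $1/2$ and $|f|^2=\ell_\star$ on $\mathbb R$.

Apply the Phragmén–Lindelöf principle to $f(t)e^{\pm2i\sqrt t}/(t\pm i)$ in the upper and lower half-planes. This gives $|f(t)|\le C(1+|t|)e^{2|\operatorname{Im}\sqrt t|}$. By the Paley–Wiener–Schwartz theorem, the radial $L^2$ function $f(\xi\cdot\xi/4)$ is the Fourier transform of a function supported in the unit disk. Hence $f=\hat c_0+i\hat c_1$ for real $c_0,c_1\in L^2[0,1]$, and

$$
\ell_\star=\hat c_0^2+\hat c_1^2,\qquad\int_0^1c_0=1,\qquad\int_0^1c_1=0 .
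$$

Fix a small $\varepsilon>0$. Replace $c_0,c_1$ by polynomials with the same integrals, within distance $\varepsilon$ in $L^2$. Put $c_2=\varepsilon(1-c_0)$. Then $\sum_{a=0}^2\hat c_a^2$ is within $O(\varepsilon)$ of $\ell_\star$, both uniformly on $[0,\infty)$ and in $L^1$.

**The head.** Let $r=\operatorname{rank}Y$. Rotate the input coordinates and divide them into blocks of sizes $r,r,r,m-3r$, so that $Y=[Y_0\ 0\ 0\ 0]$ and $G=[G_0\ G_1\ G_2\ G_3]$. Let $Z_a$ have $Y_0$ in block $a$ and zeros elsewhere. Set $\widetilde W^\circ=\sum_{a=0}^2Z_aB[c_a]^\top$. In all the senses of Lemma 2(b),

$$
\widetilde W^\circ e^{At}B=[\hat c_0Y_0\ \ \hat c_1Y_0\ \ \hat c_2Y_0\ \ 0]+o(1). \tag{12}
$$

At $t=0$, the right side is $Y+o(1)$. Adding $(Y-\widetilde W^\circ B)(B^\top B)^{-1}B^\top$, whose Frobenius norm tends to zero, makes the head exact and preserves Eq. (12).

**The covariance.** Since $(V^*)^p1=(1-u)^p/p!$, there are polynomials $q_0,q_1$ with $\hat c_a=q_a(\mathrm d/\mathrm dt)\hat1$. For $\beta>0$, define

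$$
H=G_0+\varepsilon^{-1}G_2,\qquad G'=[\,H\quad G_0-q_0(J)H\quad G_1-q_1(J)H\quad G_3\,],
$$

$$
\Sigma=G'G'^\top+\beta GG^\top .
$$

This covariance is admissible. Let $B'$ be built from $(A,B)$ as $G'$ is built from $(J,G)$. Among exact heads, $W_\Sigma$ minimizes

$$
\mathcal Q(\widetilde W)=\|\widetilde We^{A\cdot}B'\|_{L^2}^2+\beta\|\widetilde W\|_{\rm F}^2 .
$$

Eq. (12) and its derivatives give $\widetilde W^\circ e^{At}B'=[\hat1\,Y_0\ \ 0\ \ 0\ \ 0]+o(1)$ in $L^2$.

Put $\Delta=\widetilde W_\Sigma-\widetilde W^\circ$ and $\rho=\|\Delta e^{A\cdot}B'\|_{L^2}$. For fixed $\beta$, the inequality $\mathcal Q(\widetilde W_\Sigma)\le\mathcal Q(\widetilde W^\circ)$ shows that $\|\Delta\|_{\rm F}$ is bounded. Both heads are exact, so $\Delta B=0$. Lemma 2(a) then gives $\|\Delta B[1]\|_{\rm F}\to0$.

The first block of $B'$ is $B$ times a bounded matrix. The $L^2$ inner product of $\Delta e^{At}B'$ with $\widetilde W^\circ e^{At}B'$ therefore tends to zero. Expanding $\mathcal Q(\widetilde W_\Sigma)\le\mathcal Q(\widetilde W^\circ)$ yields

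$$
\rho^2+\beta\|\Delta\|_{\rm F}^2\le2\beta\,|\langle\Delta,\widetilde W^\circ\rangle|+o(1). \tag{13}
$$

To bound the right side, note that the construction of $B'$ can be inverted. There are expansions $B'=\sum_lA^lBN_l$ and $B=\sum_lA^lB'N_l'$ whose lengths and coefficient norms depend only on $\varepsilon$. The first expansion and Lemma 2(a) give

$$
A^pB'=\int_0^\infty\hat g_p(t)e^{At}B'\,\mathrm dt+o(1),\qquad\text{so}\qquad\|\Delta A^pB'\|_{\rm F}\le\|g_p\|_2\,\rho+o(1).
$$

The second expansion then gives $\|\Delta A^pB\|_{\rm F}\le C_{p,\varepsilon}\,\rho+o(1)$. Each $c_a$ is a finite combination of the $g_p$, so

$$
|\langle\Delta,\widetilde W^\circ\rangle|\le\sum_{a=0}^2\|\Delta B[c_a]\|_{\rm F}+o(1)\le C_\varepsilon\rho+o(1).
$$

Here $C_\varepsilon$ does not depend on $\beta$. Substituting into Eq. (13) and using $2\beta C_\varepsilon\rho-\rho^2\le\beta^2C_\varepsilon^2$ gives

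$$
\limsup\|\Delta\|_{\rm F}^2\le C_\varepsilon^2\beta .
$$

By Eq. (11), $\Delta e^{At}B$ has $L^2$ norm $\|\Delta\|_{\rm F}$ and uniform norm at most $\|\Delta\|_{\rm F}\|B\|$. Choose $\beta=\varepsilon^2/C_\varepsilon^2$. Then $\ell_{W_\Sigma}$ is within $O(\varepsilon)+o(1)$ of $\ell_\star$, both uniformly and in $L^1$. Letting $\varepsilon\to0$ sufficiently slowly proves the claim. □

## G PROOFS FOR SECTION 4

*Proof of Corollary 1.* Let $\kappa,A,B$ be the quantities associated with $\bar J$, and let $\bar P$ solve $\bar J\bar P+\bar P\bar J^\top=-UU^\top$. Since $F=(I+\bar J/2)(I-\bar J/2)^{-1}$, substitution into the discrete Lyapunov equation gives

$$
P_{\rm d}:=\sum_{i\ge0}F^iUU^\top F^{i\top}=(I-\bar J/2)\bar P(I-\bar J/2)^\top .
$$

The required minimum is $\operatorname{Tr}\big(Y(U^\top P_{\rm d}^{-1}U)^{-1}Y^\top\big)$. Moreover, $U^\top P_{\rm d}^{-1}U=\kappa Z^\top Z$, where

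$$
Z=(I-\kappa A/2)^{-1}B=\int_0^\infty e^{-t}e^{\kappa tA/2}B\,\mathrm dt .
$$

We have $(I+\kappa V/2)^{-1}1=e^{-\kappa u/2}$. Lemma 1 and dominated convergence therefore give $\kappa Z^\top Z=(1-e^{-\kappa})(I+o(1))$.

Finally, $\|\bar J\|\to0$ because $\kappa$ is bounded. Summing over the eigenvalues $\lambda$ of $\bar J$,

$$
\log|\det F|^{2/m}=\frac2m\sum_\lambda\operatorname{artanh}\frac{\operatorname{Re}\lambda}{1+|\lambda|^2/4}=-\kappa(1+o(1)).\qquad\square
$$

*Proof of Proposition 2.* The Laplace transform of $\hat1$ is $1-e^{-1/s}$. For $a>0$, this gives the inverse-generator formula (cf. deLaubenfels, 1988)

$$
I=e^{aJ^{-1}}+\int_0^\infty a\hat1(at)e^{Jt}\,\mathrm dt .
$$

Multiply by $W$ on the left and $G$ on the right. Cauchy–Schwarz gives $1\le\|W\|_{\rm F}\|G\|e^{-a/\|J\|}+\sqrt{a\mathcal L_0(W)}$. Taking $a=1/(4\mathcal L_0(W))$ proves the lower bound.

For the upper bound, let $J=\operatorname{diag}(\lambda_i)$, let $u_i^\top$ be the rows of $U$, and let $P=P(UU^\top)$. Fix $j$, write $\lambda=\lambda_j$, and let primes denote deletion of index $j$. The Schur complement formula gives

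$$
\frac1{(P^{-1})_{jj}}=\frac{u_j^\top M_ju_j}{2|\lambda|},\qquad M_j=I+2\lambda U'^\top(J'+\lambda)^{-1}P'^{-1}(J'+\lambda)^{-1}U'\succeq0 .
$$

The Lyapunov equation implies $(J'+\lambda)P'(J'+\lambda)+2\lambda U'U'^\top=(J'-\lambda)P'(J'-\lambda)$. Hence

$$
\det M_j=\prod_{i\ne j}\Big(\frac{\lambda_i-\lambda}{\lambda_i+\lambda}\Big)^2\ge\Big(\frac{(j-1)!\,(d-j)!}{(4(d-1))^{d-1}}\Big)^2\ge(8e)^{-2d}.
$$

Thus $M_j$ has an eigenvalue at least $(8e)^{-2d/m}$. The vector $u_j$ is independent of $M_j$, so its component along the corresponding unit eigenvector has magnitude at least $d^{-2}$ with probability at least $1-d^{-2}$.

A union bound gives $\operatorname{Tr}P^{-1}\le4d^5(8e)^{2d/m}$ with probability at least $1-1/d$. Since $P(GG^\top)^{-1}=JP^{-1}J$ and $\|J\|=2$,

$$
\|W\|_{\rm F}^2\le\|JP^{-1}J\|\,\mathcal L_0(W)\le16d^5(8e)^{2d/m}\mathcal L_0(W).\qquad\square
$$
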